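\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\title{What the Skews of an $f$-Divergence Generate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which $f$-divergences can be built from the skews of a given one. Linear combinations approximate all of them, unless $f$ generates a multiple of the total variation near $1$. Positive combinations form a cone, which is dual to the comparison of channels by $D_f$. When $f''(1)$ exists and is positive, we show that this channel order determines $D_f$ up to scale and exchange of arguments, unless $f$ is operator convex. We also show that it tensorizes exactly when $f$ is operator convex or $D_f$ is a multiple of a power divergence.
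\end{abstract}

\section{Introduction}

The $f$-divergences of Csisz\'ar \cite{Csi} and Ali and Silvey \cite{AS} attach to each convex function $f$ on $(0,\infty)$ a measure of discrepancy $D_f(P\|Q)=\int f(dP/dQ)\,dQ$. A \emph{skew} of $D_f$ is obtained by evaluating it between two fixed mixtures of $P$ and $Q$, and is again an $f$-divergence \cite{MTBMS}. In his work on strongly convex divergences, Melbourne \cite{Mel} treats skewing as an operation on the cone of all $f$-divergences, and studies positive combinations of the skews of a single $f$. His skew symmetrization, for instance, produces the Jensen-Shannon divergence from the relative entropy and the Vincze-Le Cam divergence from the $\chi^2$-divergence.

Our question is how far this construction reaches. Which divergences are combinations of the skews of $D_f$, and when do two divergences generate the same ones?

The question has an operational meaning. Write $W\succeq_f V$ when every pair of inputs has at least as large an $f$-divergence after the channel $W$ as after the channel $V$. For the relative entropy this is the less noisy order of K\"orner and Marton \cite{KM}, which is known to tensorize \cite{SR,PW}. Makur and Polyanskiy \cite{MP} showed that the $\chi^2$-divergence gives the same order. Makur and Zheng \cite{MZ} extended this to every non-affine operator convex $f$, generalizing a theorem of Choi, Ruskai and Seneta \cite{CRS} on contraction coefficients. See \cite{HRS} for quantum versions of these orders. To our knowledge it was not known whether there are other such coincidences, or which of the orders $\succeq_f$ tensorize. We settle both points for every $f$ that behaves like a power of $|x-1|$ near $x=1$.

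The paper is organized as follows. In Section \ref{sec:span} we find the closed linear span of the skews of an arbitrary convex $f$. It contains every $f$-divergence unless $f(x)=a+bx+c|x-1|$ near $1$. Outside this case, the skews of one divergence determine the value of all the others.

In Section \ref{sec:cone} we show that $\succeq_f$ implies $\succeq_g$ exactly when $g$ is a limit of positive combinations of skews of $f$, and then prove a rigidity theorem. In particular, if $f''(1)>0$ and $f$ is not operator convex, then only the multiples of $D_f(P\|Q)$ and $D_f(Q\|P)$ order channels as $D_f$ does. We also obtain the converse of the theorem of Makur and Zheng, for all convex functions.

In Section \ref{sec:tensor} we prove our main result. Under the same assumption at $1$, the order $\succeq_f$ tensorizes if and only if $f$ is operator convex or generates a multiple of a power divergence. The resulting orders form a single strict chain, indexed by the R\'enyi orders $\alpha\in[2,\infty)$ and starting from the less noisy order. A strongly convex example shows that the assumption at $1$ cannot be dropped, either here or in the rigidity theorem.

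\subsection*{Notation}

Convex functions are real valued and defined on $(0,\infty)$. For densities $p,q$ we put $D_f(P\|Q)=\int q f(p/q)$, with the usual limiting conventions where $p$ or $q$ vanishes. For probability vectors with the same support this is a finite sum over the support, and it makes sense for any function $f$. We write $f\equiv g$ when $f-g$ is affine. In that case $D_f-D_g$ is constant, so we will not insist that $f(1)=0$.

For $t,s\in[0,1]$ let $P_t=tP+(1-t)Q$ and $\ell_t(x)=tx+1-t$. The skews of $f$ are
\begin{align}
S_{t,s}f\coloneqq \ell_s\, f(\ell_t/\ell_s),\qquad\text{so that}\qquad D_{S_{t,s}f}(P\|Q)=D_f(P_t\|P_s).
\end{align}
The operators $S_{t,s}$ preserve convex functions and affine functions. We have $S_{1,0}f=f$ and $S_{0,1}f=f^*$, where $f^*(x)=xf(1/x)$. Since $u\ell_t+(1-u)\ell_s=\ell_{s+u(t-s)}$,
\begin{align}\label{eq:comp}
S_{t,s}S_{t',s'}=S_{s+t'(t-s),\;s+s'(t-s)}.
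\end{align}
The dilations of $f$ are $f_\lambda(x)\coloneqq f(\lambda x)$ for $\lambda>0$. A channel is a finite stochastic matrix $W$, and $\mu W$ is its output distribution on the input distribution $\mu$.

\section{Linear combinations of skew divergences}\label{sec:span}

\begin{defn}
For convex $f$, let $L(f)$ be the closure, under locally uniform convergence, of the linear span of the skews of $f$ and the affine functions. Let
\[
R(f)\coloneqq\sup\{R\geq 1: f \text{ is affine on } [1/R,1] \text{ and on } [1,R]\}.
\]
\end{defn}

Thus $R(f)>1$ exactly when $f(x)=a+bx+c|x-1|$ near $1$. Any $f$ that is strictly convex near $1$ has $R(f)=1$, however flat or irregular it is there.

\begin{lem}\label{lem:annihilator}
Let $f$ be convex, and let $\sigma$ be a finite signed measure with compact support in $(0,\infty)$ such that $\int S_{t,s}f\,d\sigma=0$ for all $t,s$. Then $\sigma$ is concentrated on the set of $x$ for which $f$ is affine between $1$ and $x$.
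\end{lem}

\begin{proof}
Put $y=x-1$ and $g(y)=f(1+y)$, and regard $\sigma$ as a measure in $y$. Then
\[
S_{s+r,s}f(1+y)=(1+sy)\,g\left(\frac{ry}{1+sy}\right).
\]
Fix $\psi\in C_c^\infty(0,1)$. For small $s\geq0$ we have $s+r\leq 1$ for all $r$ in the support of $\psi$. Integrating the hypothesis against $r^{-2}\psi(r)\,dr$ and substituting $r=(1+sy)\rho$ gives
\begin{align*}
0=\iint \psi\big((1+sy)\rho\big)\,\rho^{-2}g(\rho y)\,d\rho\,d\sigma(y).
\end{align*}
For small $s$ the integrand vanishes unless $\rho$ lies in a fixed compact subset of $(0,1)$. We may therefore differentiate $n$ times from the right at $s=0$, to obtain
\begin{align*}
0=\int_0^1\psi^{(n)}(\rho)\,\rho^{n-2}F_n(\rho)\,d\rho,\qquad F_n(\rho)\coloneqq\int y^n g(\rho y)\,d\sigma(y).
\end{align*}
As $\psi$ is arbitrary, $\rho^{n-2}F_n(\rho)$ is a polynomial of degree less than $n$ on $(0,1)$, and is zero when $n=0$. So $F_n$ is a linear combination of integer powers $\rho^j$ with $j\leq1$. It is also continuous on $[0,1]$, hence affine. The identity $F_n(0)-2F_n(1/2)+F_n(1)=0$ reads
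\[
\int y^n\big(g(0)-2g(y/2)+g(y)\big)\,d\sigma(y)=0,\qquad n=0,1,2,\dots
\]
By the Weierstrass theorem, $g(0)-2g(y/2)+g(y)=0$ for $|\sigma|$-almost every $y$. For convex $g$ this equality means that $g$ is affine between $0$ and $y$.
\end{proof}

\begin{thm}\label{thm:span}
Let $f$ be convex and $J=\{x>0:1/R(f)\leq x\leq R(f)\}$. A continuous function $h$ belongs to $L(f)$ if and only if $h-cf$ is affine on $J$ for some $c\in\mathbb R$. In particular, $L(f)$ contains every convex function if and only if $R(f)=1$.
\end{thm}

\begin{proof}
Let $\sigma$ be a compactly supported signed measure annihilating $L(f)$. By \eqref{eq:comp}, Lemma \ref{lem:annihilator} applies to both $f$ and $f^*$. Since $f^*$ is affine between $1$ and $x$ exactly when $f$ is affine between $1$ and $1/x$, the measure $\sigma$ is concentrated on $J$. It therefore annihilates every $h$ of the stated form, and $h\in L(f)$ by the Hahn-Banach theorem.

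Conversely, on $J$ we can write $f(x)=a+bx+c|x-1|$. Both $\ell_t(x)$ and $\ell_s(x)$ lie between $1$ and $x$, so $\ell_t/\ell_s$ maps $J$ into $J$. It follows that $S_{t,s}f-|t-s|f$ is affine on $J$. The functions of the stated form make up a closed linear space, which thus contains $L(f)$.
\end{proof}

The next lemma turns signed measures into pairs of distributions. Its proof is in the appendix.

\begin{lem}\label{lem:pairs}
Let $\sigma$ be a finitely supported signed measure on $(0,\infty)$ that annihilates the affine functions. Then there are $\varepsilon>0$ and pairs $(P,Q)$, $(P',Q')$ of strictly positive probability vectors such that, for every function $h$,
\[
D_h(P\|Q)-D_h(P'\|Q')=\varepsilon\int h\,d\sigma.
\]
\end{lem}

Galke, van Luijk and Wilming \cite{GLW} proved that the R\'enyi divergences with orders in an interval, when finite, determine a pair of distributions up to statistical equivalence. We can now say exactly when the skews of a single divergence carry the same information.

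\begin{cor}
Let $f$ be convex with $R(f)=1$, and let $0\leq a<b\leq1$. If two pairs of probability measures, on arbitrary spaces, satisfy
\[
D_f(P_t\|P_s)=D_f(P'_t\|P'_s)\qquad\text{for all } t,s\in[a,b],
\]
then $D_g(P\|Q)=D_g(P'\|Q')$ for every convex $g$. If $R(f)>1$ this fails, even for $[a,b]=[0,1]$.
\end{cor}

\begin{proof}
We may assume $0<a<b<1$, so that $Z=dP_b/dP_a$ and $Z'=dP'_b/dP'_a$ take values in $[\frac{1-b}{1-a},\frac ba]$. The difference between the law of $Z$ under $P_a$ and the law of $Z'$ under $P'_a$ annihilates the affine functions and the skews of $f$. By Theorem \ref{thm:span} the laws agree. This suffices, because
\[
\frac{dP}{dP_a}=1+\frac{1-a}{b-a}(Z-1),\qquad \frac{dQ}{dP_a}=1-\frac{a}{b-a}(Z-1).
\]
If $R(f)>1$, every skew of $f$ is affine on $(1,R(f))$. Take $x<x'$ in this interval and apply Lemma \ref{lem:pairs} to $\delta_x-2\delta_{(x+x')/2}+\delta_{x'}$. The two resulting pairs have equal skews and different $\chi^2$-divergences.
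\end{proof}

\section{Positive combinations and channel orders}\label{sec:cone}

\begin{defn}
For convex $f$, let $K(f)$ be the closure, in the topology of pointwise convergence, of the convex cone generated by the skews of $f$ and the affine functions. For channels with a common input alphabet, write $W\succeq_fV$ when
\begin{align}\label{eq:order}
D_f(\mu W\|\nu W)\geq D_f(\mu V\|\nu V)
\end{align}
for all input distributions $\mu,\nu$ with the same support.
\end{defn}

The restriction on supports only keeps the terms finite. Mixing $\mu$ and $\nu$ slightly with each other and passing to the limit gives \eqref{eq:order} for all $\mu,\nu$. The members of $K(f)$ are convex, and by \eqref{eq:comp} we have $K(g)\subseteq K(f)$ whenever $g\in K(f)$.

The two notions are linked by the separation argument familiar from the theory of integral stochastic orders \cite{Mul}.

\begin{prop}\label{prop:dual}
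For convex $f$ and $g$ the following are equivalent.
\begin{enumerate}
\item $g\in K(f)$.
\item $W\succeq_fV$ implies $W\succeq_gV$.
\item $D_g(P\|Q)\geq D_g(P'\|Q')$ for all pairs of strictly positive probability vectors such that
\begin{align}\label{eq:pairs}
D_f(P_t\|P_s)\geq D_f(P'_t\|P'_s)\qquad\text{for all }t,s\in[0,1].
\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
Suppose $W\succeq_fV$. The functions that satisfy \eqref{eq:order} in place of $f$, for all $\mu,\nu$ with the same support, form a pointwise closed convex cone. This cone contains the affine functions and the skews of $f$, so (1) implies (2).

Under \eqref{eq:pairs}, the channel with rows $P,Q$ dominates the channel with rows $P',Q'$ in the order $\succeq_f$. So (2) gives \eqref{eq:pairs} for $g$ and $t,s\in(0,1)$. Letting $(t,s)\to(1,0)$ gives (3).

The continuous linear functionals for pointwise convergence are the finitely supported signed measures. If $g\notin K(f)$, the Hahn-Banach theorem gives such a $\sigma$ that is non-negative on $K(f)$ and has $\int g\,d\sigma<0$. It annihilates the affine functions, and Lemma \ref{lem:pairs} shows that (3) fails.
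\end{proof}

In particular, when two of these orders differ, they already differ on channels with two inputs.

\begin{defn}
A convex $f$ is regular of order $k\in[1,\infty)$ when, for some $a,b\in\mathbb R$ and $c>0$,
\[
f(x)=a+b(x-1)+c|x-1|^k+o(|x-1|^k)\qquad\text{as }x\to1.
\]
It is normalized when $a=b=0$ and $c=1$.
\end{defn}

The numbers $k,a,b,c$ are unique, and normalizing $f$ changes neither $K(f)$ nor $\succeq_f$. If $f''(1)$ exists and is positive, then $f$ is regular of order $2$. The total variation is regular, and so is every non-affine real analytic convex function.

A normalized $f$ is positive away from $1$ by convexity. Hence $f(x)=|x-1|^ke(x)$ with $e$ continuous and positive, and $e(1)=1$. For $(t,s)\in[0,1]^2$ and a probability measure $\pi$ on $[0,1]^2$, define
\begin{align}\label{eq:T}
T_{t,s}f(x)\coloneqq\frac{|x-1|^k}{\ell_s(x)^{k-1}}\;e\left(\frac{\ell_t(x)}{\ell_s(x)}\right),\qquad T_\pi f\coloneqq\int T_{t,s}f\,d\pi(t,s).
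\end{align}
Then $T_{t,s}f(x)$ is jointly continuous in $(t,s,x)$, and $T_{t,s}f=|t-s|^{-k}S_{t,s}f$ for $t\neq s$. On the diagonal $T_{s,s}f=|x-1|^k\ell_s^{1-k}$, which depends on $f$ only through $k$. For $k=2$ this is the local $\chi^2$ approximation used in \cite{MP,MZ}.

\begin{lem}\label{lem:rep}
If $f$ is normalized of order $k$, then so is every $T_\pi f$, and
\[
K(f)=\{h: h\equiv c\,T_\pi f\text{ for some } c\geq0 \text{ and some probability measure }\pi\}.
\]
\end{lem}

\begin{proof}
Every $\pi$ is a weak limit of finitely supported measures off the diagonal, so $T_\pi f\in K(f)$. In particular $T_\pi f$ is convex, and it is normalized by \eqref{eq:T}.

Conversely, each $h\in K(f)$ is the pointwise limit of a net $a_i+c_iT_{\pi_i}f$ with $a_i$ affine and $c_i\geq0$. The functional
\begin{align}\label{eq:Lambda}
\Lambda(h)\coloneqq h(1/2)-2h(1)+h(3/2)
\end{align}
vanishes on affine functions, and $\min_{t,s}\Lambda(T_{t,s}f)>0$ by compactness. So the $c_i$ are eventually bounded. Along a subnet $c_i\to c$ and $\pi_i\to\pi$ weakly, and then $h-cT_\pi f=\lim a_i$ is affine.
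\end{proof}

\begin{defn}
Let $\mathcal V_k$ be the set of $h\equiv\int_{[0,1]}|x-1|^k\ell_s(x)^{1-k}\,d\tau(s)$, where $\tau$ is a finite non-negative measure.
\end{defn}

By Lemma \ref{lem:rep}, $\mathcal V_k=K(|x-1|^k)$ is the cone generated by Vajda's $\chi^k$-divergence \cite{Vaj}, and
\begin{align}\label{eq:minimal}
\mathcal V_k\subseteq K(f)\qquad\text{for every $f$ that is regular of order $k$.}
\end{align}
Hence $K(f)=\mathcal V_k$ for every non-affine $f\in\mathcal V_k$. The case $k=2$ is identified by a standard consequence of L\"owner's theory.

\begin{thm}[see \cite{LR,FHR}]\label{thm:loewner}
A function $f$ on $(0,\infty)$ is operator convex if and only if
\[
f\equiv c(x-1)^2+\int_{[0,\infty)}\frac{(x-1)^2}{x+u}\,d\eta(u)
\]
for some $c\geq0$ and some non-negative measure $\eta$ with $\int(1+u)^{-1}d\eta(u)<\infty$.
\end{thm}

Substituting $s=1/(1+u)$ shows that $\mathcal V_2$ is the cone of operator convex functions.

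We come to the source of rigidity. Composing skews multiplies the widths $|t-s|$, so a function that is an average of its own narrower skews is an average of infinitesimal ones. Write $m(\pi)\coloneqq\int|t-s|\,d\pi$. The operators $T_{t,s}$ also compose by the rule \eqref{eq:comp}, including on the diagonal, as one checks from \eqref{eq:T}. If $\pi*\pi'$ denotes the image of $\pi\times\pi'$ under this rule, then
\begin{align}\label{eq:conv}
T_\pi T_{\pi'}=T_{\pi*\pi'},\qquad m(\pi*\pi')=m(\pi)\,m(\pi').
\end{align}

\begin{lem}\label{lem:fixed}
Let $f\notin\mathcal V_k$ be normalized of order $k$. If $T_\pi f=f$, then $m(\pi)=1$. That is, $\pi$ is concentrated on the points $(1,0)$ and $(0,1)$.
\end{lem}

\begin{proof}
By \eqref{eq:conv}, $f=T_{\pi^{*n}}f$ for all $n$. So $f=T_{\pi_\infty}f$ for any weak limit point $\pi_\infty$ of $\pi^{*n}$. If $m(\pi)<1$, then $m(\pi_\infty)=\lim m(\pi)^n=0$. Thus $\pi_\infty$ is concentrated on the diagonal and $f\in\mathcal V_k$, a contradiction.
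\end{proof}

\begin{thm}\label{thm:rigid}
Let $f$ be regular of order $k$ and let $g$ be convex. The orders $\succeq_f$ and $\succeq_g$ coincide if and only if one of the following holds.
\begin{enumerate}
\item $f$ and $g$ are both non-affine members of $\mathcal V_k$.
\item $g\equiv cf$ or $g\equiv cf^*$ for some $c>0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{prop:dual} the orders coincide exactly when $K(f)=K(g)$, and this holds in both cases listed.

Suppose $K(f)=K(g)$. Then $g$ is not affine, and (1) holds if $f\in\mathcal V_k$. Assume $f\notin\mathcal V_k$. By Lemma \ref{lem:rep}, $g$ is regular of order $k$, and after normalizing both functions we have $g=T_\pi f$ and $f=T_{\pi'}g$ for some $\pi,\pi'$. Lemma \ref{lem:fixed} and \eqref{eq:conv} give $m(\pi)=m(\pi')=1$. Therefore
\[
g=af+(1-a)f^*,\qquad f=bg+(1-b)g^*
\]
with $a,b\in[0,1]$, and so $f-f^*=(2a-1)(2b-1)(f-f^*)$. Either $f=f^*$ or $a\in\{0,1\}$. In both cases $g\in\{f,f^*\}$.
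\end{proof}

\begin{cor}\label{cor:lessnoisy}
For convex $g$, the order $\succeq_g$ is the less noisy order if and only if $g$ is operator convex and not affine.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:rigid} to $f(x)=x\log x$, noting that $f$ and $f^*$ lie in $\mathcal V_2$.
\end{proof}

The ``if'' part is the theorem of Makur and Zheng \cite{MZ}. The same argument tells us when the skew symmetrization of \cite{Mel}, which is generated by $g=\frac12(S_{1,1/2}f+S_{0,1/2}f)$, preserves the channel order.

\begin{cor}
Let $f$ be regular of order $k$. Its skew symmetrization defines the same order as $f$ when $f\in\mathcal V_k$, and a strictly weaker order otherwise.
\end{cor}

\begin{proof}
For normalized $f$ we have $2^kg=T_\pi f$ with $m(\pi)=1/2$. Thus $g$ is a non-affine member of $K(f)$, which settles the case $f\in\mathcal V_k$. If $f\in K(g)$, then $f=T_{\pi'*\pi}f$ for some $\pi'$, and Lemma \ref{lem:fixed} forces $f\in\mathcal V_k$.
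\end{proof}

For $\alpha\in\mathbb R$, the power divergence of order $\alpha$ is generated by the function $\varphi_\alpha$ with $\varphi_\alpha''(x)=2x^{\alpha-2}$ and $\varphi_\alpha(1)=\varphi_\alpha'(1)=0$. We have $\varphi_\alpha^*=\varphi_{1-\alpha}$. For $\alpha>0$ it orders channels as the R\'enyi divergence of order $\alpha$ does. When $\beta=\alpha+1$, the identity in the next proposition is due to Nishiyama \cite{Nis}.

\begin{prop}\label{prop:chain}
For $-1<\alpha<\beta$ we have $\varphi_\alpha=\mathbb E\,T_{1,s}\varphi_\beta$, where $s$ has the $\mathrm{Beta}(\beta-\alpha,\alpha+1)$ distribution. Consequently $K(\varphi_\alpha)=\mathcal V_2$ for $\alpha\in[-1,2]$, while $K(\varphi_\alpha)\subsetneq K(\varphi_\beta)$ for $2\leq\alpha<\beta$.
\end{prop}

\begin{proof}
From $(S_{t,s}f)''=(t-s)^2\ell_s^{-3}f''(\ell_t/\ell_s)$ we get $(T_{1,s}\varphi_\beta)''=2x^{\beta-2}\ell_s^{-\beta-1}$. For $s\sim\mathrm{Beta}(a,b)$, the substitution $s'=sx/\ell_s(x)$ gives $\mathbb E\,\ell_s(x)^{-a-b}=x^{-a}$. Hence $\mathbb E(T_{1,s}\varphi_\beta)''=2x^{\alpha-2}$, and the identity follows by integrating twice from $1$.

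Taking $\beta=2$, and using $\varphi_{-1}=\varphi_2^*$, gives the claim for $\alpha\in[-1,2]$. Members of $\mathcal V_2$ are $O(x^2)$ at infinity, so $\varphi_\beta\notin\mathcal V_2$ for $\beta>2$. The remaining inclusions are then strict by Theorem \ref{thm:rigid}.
\end{proof}

\section{Tensorization}\label{sec:tensor}

\begin{defn}
The order $\succeq_f$ tensorizes when $W_1\succeq_fV_1$ and $W_2\succeq_fV_2$ imply $W_1\otimes W_2\succeq_fV_1\otimes V_2$.
\end{defn}

The inputs to the product channels may be correlated. This notion differs from the tensorization of the divergence itself, characterized by Cruz, Calmon and Yu \cite{CCY}, which asks that $D_f$ between product measures be a function of its values on the factors. The Jensen-Shannon divergence has no such formula, yet its order tensorizes.

We first reduce the problem to dilations. The last step of the proof is the conditioning argument known for the less noisy order \cite{SR,PW}.

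\begin{prop}\label{prop:dilation}
For convex $f$ the following are equivalent.
\begin{enumerate}
\item $\succeq_f$ tensorizes.
\item For channels with three inputs, $W\succeq_fV$ implies $W\otimes W\succeq_fV\otimes V$.
\item $h_\lambda\in K(f)$ for all $h\in K(f)$ and $\lambda>0$.
\item $f_\lambda\in K(f)$ for all $\lambda>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Clearly (1) implies (2), and (3) implies (4).

Assume (2). Fix $h\in K(f)$, $\lambda>0$, and strictly positive pairs satisfying \eqref{eq:pairs}. On the inputs $0,1,2$, let $W$ have rows $Q,P,Q$ and let $V$ have rows $Q',P',Q'$, so that $W\succeq_fV$. With $I$ the identity channel, form the block matrices
\[
W_\varepsilon=\big(\,(1-\varepsilon)I\;\big|\;\varepsilon W\,\big),\qquad V_\varepsilon=\big(\,(1-\varepsilon)I\;\big|\;\varepsilon V\,\big).
\]
An $f$-divergence between outputs is the weighted sum of its values on the blocks, so $W_\varepsilon\succeq_fV_\varepsilon$. By (2) and Proposition \ref{prop:dual}, $W_\varepsilon\otimes W_\varepsilon\succeq_hV_\varepsilon\otimes V_\varepsilon$. For $\mu,\nu$ on $\{0,1,2\}^2$ with the same support, write $d(U)=D_h(\mu U\|\nu U)$. Expand the inequality over the four blocks, cancel the terms $d(I\otimes I)$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
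\begin{align}\label{eq:firstorder}
d(W\otimes I)+d(I\otimes W)\geq d(V\otimes I)+d(I\otimes V).
\end{align}
Take $a,b,t,s\in(0,1)$ with $a/b=\lambda$. Give the inputs $(0,0),(1,0),(2,2)$ the masses $a(1-t),\,at,\,1-a$ under $\mu$, and $b(1-s),\,bs,\,1-b$ under $\nu$. The second input letter is always $0$ or $2$, and neither $W$ nor $V$ distinguishes these letters. Hence $d(I\otimes W)=D_h(\mu\|\nu)=d(I\otimes V)$. Moreover
\[
d(W\otimes I)=b\,D_{h_\lambda}(P_t\|P_s)+(1-b)\,h\left(\frac{1-a}{1-b}\right),
\]
and likewise for $V$. Letting $(t,s)\to(1,0)$ in \eqref{eq:firstorder} gives $D_{h_\lambda}(P\|Q)\geq D_{h_\lambda}(P'\|Q')$. By Proposition \ref{prop:dual}, $h_\lambda\in K(f)$, which is (3).

Assume (4). Let $W\succeq_fV$, let $U$ be any channel, and let $\mu,\nu$ be joint input distributions with the same support. For an output $y$ of $U$ of positive probability, let $a_y,b_y$ be its probabilities under $\mu,\nu$, and let $\mu_y,\nu_y$ be the conditional laws of the first input given $y$. These laws have the same support, and
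\[
D_f\big(\mu(W\otimes U)\,\|\,\nu(W\otimes U)\big)=\sum_yb_y\,D_{f_{a_y/b_y}}(\mu_yW\|\nu_yW).
\]
By (4) and Proposition \ref{prop:dual}, no term increases when $W$ is replaced by $V$. Applying this in each coordinate gives $W_1\otimes W_2\succeq_fV_1\otimes W_2\succeq_fV_1\otimes V_2$.
\end{proof}

A first consequence needs no regularity. Among the non-trivial orders $\succeq_f$ that tensorize, the less noisy order is the weakest.

\begin{cor}\label{cor:weakest}
If $f$ is convex and not affine, and $\succeq_f$ tensorizes, then $\mathcal V_2\subseteq K(f)$.
\end{cor}

\begin{proof}
The second derivative $f''$ is a non-zero, non-negative measure. Choose $0\leq\psi\in C_c^\infty(0,\infty)$ with $\int\lambda^2\psi(\lambda)f''(d\lambda)>0$. The function $h=\int\psi(\lambda)f_\lambda\,d\lambda$ is smooth, has $h''(1)>0$, and lies in $K(f)$ by Proposition \ref{prop:dilation}. By \eqref{eq:minimal}, $\mathcal V_2\subseteq K(h)\subseteq K(f)$.
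\end{proof}

\begin{thm}\label{thm:tensor}
Let $f$ be regular, of any order. Then $\succeq_f$ tensorizes if and only if $f$ is operator convex, or $f\equiv c\,\varphi_\alpha$ for some $c>0$ and $\alpha\notin[-1,2]$.

For every other regular $f$ there are channels with three inputs such that $W\succeq_fV$ holds and $W\otimes W\succeq_fV\otimes V$ fails.
\end{thm}

\begin{proof}
Dilations preserve operator convexity, and $(\varphi_\alpha)_\lambda\equiv\lambda^\alpha\varphi_\alpha$. So the functions listed satisfy condition (4) of Proposition \ref{prop:dilation}. The last assertion of the theorem follows from the first and condition (2).

For the converse, suppose that $\succeq_f$ tensorizes and that $f$ is normalized and not operator convex. Since $(x-1)^2\in K(f)$ by Corollary \ref{cor:weakest}, Lemma \ref{lem:rep} shows that $f$ has order $2$. Each $f_\lambda$ is a non-affine member of $K(f)$, so it is also regular of order $2$. No $f_\lambda$ lies in $\mathcal V_2$.

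\medskip\noindent
\emph{Step 1. If $f\equiv h_1+h_2$ with $h_1,h_2\in K(f)$, then $h_1\equiv cf$ for some $c\geq0$.}

Write $h_i\equiv c_iT_{\pi_i}f$. Comparing expansions at $1$ gives $c_1+c_2=1$ and $f=T_{c_1\pi_1+c_2\pi_2}f$. By Lemma \ref{lem:fixed}, $c_iT_{\pi_i}f=a_if+b_if^*$, where the four coefficients are non-negative and sum to $1$. Thus $(b_1+b_2)(f-f^*)=0$. Either $b_1=0$ or $f=f^*$, and the claim follows.

\medskip\noindent
\emph{Step 2. For every $\lambda>0$ there are $t\neq s$ and $c>0$ with $f_\lambda\equiv c\,S_{t,s}f$.}

The normalization of $f_\lambda$ has the form $T_\pi f$. Let $(t,s)$ be a point in the support of $\pi$, and let $\pi_B$ be $\pi$ conditioned on a neighborhood $B$ of this point. Restricting $\pi$ to $B$ and to its complement splits $T_\pi f$ into two members of $K(f)$. By Proposition \ref{prop:dilation}(3), their dilations by $1/\lambda$ also lie in $K(f)$, and Step 1 applies to them. Dilating back, $T_{\pi_B}f$ is a multiple of $T_\pi f$ up to an affine function. Both are normalized, so they are equal. Shrinking $B$ gives $T_\pi f=T_{t,s}f$. Finally $t\neq s$, since $f_\lambda\notin\mathcal V_2$.

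\medskip
Let $\Gamma$ be the set of maps $M(x)=\frac{ax+b}{cx+d}$, with $a,b,c,d\geq0$ and $ad\neq bc$, such that
\[
(cx+d)f(M(x))\equiv\gamma f(x)\qquad\text{for some }\gamma>0.
\]
The operation $h\mapsto(cx+d)h(M(x))$ preserves affine functions, so $\Gamma$ is closed under composition. Replacing $x$ by $x/\lambda$ in Step 2 shows that
\begin{align}\label{eq:transitive}
\text{for every $\lambda>0$ there is $M_\lambda\in\Gamma$ with $M_\lambda(\lambda)=1$.}
\end{align}

\noindent
\emph{Step 3. No $M\in\Gamma$ has a fixed point $z\in(0,\infty)$ with $|M'(z)|<1$.}

Otherwise $x\mapsto M(zx)/z$ has non-negative coefficients and fixes $1$. It therefore equals $\ell_t/\ell_s$ for some $t,s\in[0,1]$ with $t-s=M'(z)\neq0$. Then $S_{t,s}f_z\equiv\gamma'f_z$ for some $\gamma'>0$, so $T_{t,s}$ fixes the normalization of $f_z$. As $|t-s|<1$ and $f_z\notin\mathcal V_2$, this contradicts Lemma \ref{lem:fixed}.

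\medskip\noindent
\emph{Step 4. $\Gamma$ contains uncountably many of the maps $x\mapsto ax$.}

Let $M\in\Gamma$. If $b,c>0$, then $M$ fixes the positive root $z$ of $cz^2+(d-a)z-b$. Since $cz+d=a+b/z$,
\[
|M'(z)|=\frac{|ad-bc|}{(cz+d)(a+b/z)}=\frac{|ad-bc|}{ad+bc+acz+bd/z}.
\]
This is less than $1$ unless $a=d=0$. If $c=0<b$, we may write $M(x)=ax+b$, and $a<1$ would give a positive fixed point with derivative $a$. If $b=0<c$, we may write $M(x)=x/(cx+d)$, and $d<1$ would give a positive fixed point with derivative $d$. By Step 3, every member of $\Gamma$ is thus of one of four types:
\begin{align*}
&\text{(i) } ax, &&\text{(iii) } ax+b\ \text{ with } a\geq1,\ b>0,\\
&\text{(ii) } b/x, &&\text{(iv) } x/(cx+d)\ \text{ with } d\geq1,\ c>0.
\end{align*}
A map of type (iii) composed with one of type (iv) has four positive coefficients, which we have excluded. So one of these two types is absent from $\Gamma$.

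Type (iii) satisfies $M(x)>x$ everywhere, and type (iv) satisfies $M(x)<x$. If (iv) is absent, then by \eqref{eq:transitive} $M_\lambda(x)$ is $x/\lambda$ or $\lambda/x$ for every $\lambda>1$. If (iii) is absent, the same holds for every $\lambda<1$. One of the two forms occurs for uncountably many $\lambda$. The composition of $\lambda/x$ with $\lambda'/x$ is $(\lambda/\lambda')x$, so the claim holds in either case.

\medskip\noindent
\emph{Step 5. Conclusion.}

With $\Lambda$ as in \eqref{eq:Lambda}, the function $\gamma(a)=\Lambda(f_a)/\Lambda(f)$ is continuous and positive. The map $x\mapsto ax$ belongs to $\Gamma$ exactly when $f_a\equiv\gamma(a)f$. Such $a$ form a closed subgroup of the multiplicative group $(0,\infty)$. By Step 4 it is uncountable, so it is all of $(0,\infty)$. Then $\gamma$ is continuous and multiplicative, hence $\gamma(a)=a^\alpha$ for some real $\alpha$. The distribution $f''$ is therefore homogeneous of degree $\alpha-2$ on $(0,\infty)$, and so is a multiple of $x^{\alpha-2}$. Thus $f=\varphi_\alpha$, and $\alpha\notin[-1,2]$ by Proposition \ref{prop:chain}.
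\end{proof}

\begin{cor}
If $f$ is regular and $\succeq_f$ tensorizes, then $\succeq_f$ coincides with $\succeq_{\varphi_\alpha}$ for exactly one $\alpha\in[2,\infty)$. These orders become strictly stronger as $\alpha$ increases, and $\alpha=2$ gives the less noisy order.
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:tensor}, Proposition \ref{prop:chain} and $\varphi_\alpha^*=\varphi_{1-\alpha}$.
\end{proof}

The following table applies Theorems \ref{thm:rigid} and \ref{thm:tensor} to the divergences tabulated in \cite{Mel}, and to Vajda's. The third column lists the non-affine generators that define the same order, up to positive multiples and affine terms.

\begin{center}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Divergence & $f$ & Same order & Tensorizes\\
\hline\hline
relative entropy and its reverse & $\varphi_1$, $\varphi_0$ & $\mathcal V_2$ & yes\\ \hline
Pearson, Neyman, squared Hellinger & $\varphi_2$, $\varphi_{-1}$, $\varphi_{1/2}$ & $\mathcal V_2$ & yes\\ \hline
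Vincze-Le Cam & $(x-1)^2/(x+1)$ & $\mathcal V_2$ & yes\\ \hline
Jensen-Shannon & $x\log x-(x+1)\log\frac{x+1}2$ & $\mathcal V_2$ & yes\\ \hline
power, $\alpha\notin[-1,2]$ & $\varphi_\alpha$ & $f,\ f^*$ & yes\\ \hline
Sason's, $s>e^{-3/2}$ & $(s+x)^2\log(s+x)$ & $f,\ f^*$ & no\\ \hline
total variation & $|x-1|$ & $f$ & no\\ \hline
Vajda's $\chi^k$, $k\neq2$ & $|x-1|^k$ & $\mathcal V_k$ & no\\ \hline
\end{tabular}
\end{center}

Sason's generator is not a power, and it is not operator convex because it grows faster than $x^2$.

\subsection{On the regularity assumption}

Strong convexity cannot replace regularity in Theorems \ref{thm:rigid} and \ref{thm:tensor}, even together with an upper bound on $f''$. Let $\mathcal H$ be the class of functions with $1\leq h''\leq2$ in the sense of distributions. The construction below follows the idea behind the universal Orlicz functions of Lindenstrauss and Tzafriri \cite{LT}.

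\begin{prop}
There is $f\in\mathcal H$, smooth away from $1$, whose order tensorizes and differs from the order of every regular function. Every $g\in\mathcal H$ that agrees with $f$ near $1$ defines the same order.
\end{prop}

\begin{proof}
Choose smooth $u_n:\mathbb R\to[1,2]$, with $u_n-1$ compactly supported in $\mathbb R\setminus\{0\}$, such that every measurable $u:\mathbb R\to[1,2]$ is the $L^1_{\mathrm{loc}}$ limit of a subsequence. Take $N_n>n$ such that $A_n=\{1/N_n<|y|<N_n\}$ contains the support of $u_n-1$. Then take $r_n\in(0,1)$ decreasing so quickly that the sets $r_nA_n$ are disjoint and $r_nA_n\subseteq(-1/n,1/n)$. Define $f$ by $f(1)=f'(1)=0$ and
\[
f''(1+y)=\begin{cases}u_n(y/r_n)&\text{when }y\in r_nA_n,\\ 1&\text{otherwise.}\end{cases}
\]
The function $r_n^{-2}S_{r_n,0}f(x)=r_n^{-2}f(1+r_n(x-1))$ lies in $\mathcal H$ and vanishes with its derivative at $1$. Its second derivative is $u_n(x-1)$ whenever $x-1\in A_n$. So every $h\in\mathcal H$ is, up to an affine function, the pointwise limit of a subsequence of these functions. Hence $\mathcal H\subseteq K(f)$.

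Since $\lambda^{-2}f_\lambda\in\mathcal H$, the order tensorizes by Proposition \ref{prop:dilation}. The class $\mathcal H$ contains $\frac12(x-1)^2+\frac12\max\{x-1,0\}^2$, which is neither affine nor regular. By Lemma \ref{lem:rep}, $K(f)$ is therefore not the cone of a regular function. Finally, the limits above depend only on the values of $f$ near $1$. So $f\in\mathcal H\subseteq K(g)$ and $g\in\mathcal H\subseteq K(f)$, which gives $K(g)=K(f)$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
The positive and negative parts $\sigma_\pm$ of $\sigma$ have the same mass $m_0$ and the same first moment $m_1$. Choose $\varepsilon>0$ with $\varepsilon m_0<1$ and $\varepsilon m_1<1$, and put $z=(1-\varepsilon m_1)/(1-\varepsilon m_0)$. Then
\[
Q=\varepsilon\sigma_++(1-\varepsilon m_0)\delta_z,\qquad Q'=\varepsilon\sigma_-+(1-\varepsilon m_0)\delta_z
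\]
are finitely supported probability measures with mean $1$. On their respective supports, define $P(x)=xQ(x)$ and $P'(x)=xQ'(x)$. These are strictly positive probability vectors, and
\[
D_h(P\|Q)-D_h(P'\|Q')=\int h\,dQ-\int h\,dQ'=\varepsilon\int h\,d\sigma.\qedhere
\]
\end{proof}

\end{document}
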